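\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ex}{ex}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\II}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\uP}{\underline P}

\title{Star moments of polynomial length in random regular digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_{d,n}$ be the adjacency matrix of a uniform simple $d$-regular digraph on $n$ vertices. For fixed $d$ and a fixed word $w$ in the letters $1,*$, the star moment $\frac1n\EE\Tr A_{d,n}^w$ is known to converge to the star moment $M_d(w)$ of the $d$-regular directed tree. We prove that, for an absolute constant $C$ and any $r\ge d\ge2$, with probability at least $1-r^C/n-e^{-r}$ all words of length at most $r$ simultaneously satisfy
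\[
 \bigl|\Tr A_{d,n}^w-d^{|w|}-(n-1)M_d(w)\bigr|\le r^C\sqrt{M_d(ww^*)}.
\]
Both the length and the degree may therefore grow like a small power of $n$. For $d\ge3$, the estimate extends to all complex linear combinations of words with Hankel rank at most $r$. This gives convergence of operator norms with a polynomially small relative error, uniformly up to ranks and degrees that are a small power of $n$. The extension is false for $d=2$. Our exponents are not optimal.
\end{abstract}

\maketitle

\section{Introduction}

The spectral moments of a graph count its closed walks. If the graph has few short cycles, then most short closed walks lift to closed walks of the universal cover, and this is how McKay~\cite{McKay81} found the limiting spectrum of random regular graphs. Finer spectral questions involve long walks. Once the length exceeds a multiple of $\log n$, a walk can reach the whole graph, and local convergence no longer says anything about the count.

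For digraphs there are exponentially many moments of each length, because every step can follow an arc or go against it. Let $\Sigma:=\{1,*\}$. For a word $w=w_1\cdots w_k\in\Sigma^k$ and an operator $X$, put $X^w:=X^{w_1}\cdots X^{w_k}$. Let $w^*$ be obtained by reversing $w$ and exchanging the two letters, so that $X^{w^*}=(X^w)^*$. Let $G_{d,n}$ be a uniform $d$-regular digraph on $[n]$ without loops or multiple arcs, and let $A_{d,n}$ be its adjacency matrix. Finally, let $A_d$ be the adjacency operator of the $d$-regular directed tree $T_d$, the Cayley digraph of the free group on $d$ generators, with root $o$. Dadoun and Santos~\cite{DS} gave a combinatorial proof that
\begin{equation}\label{eq:DS}
 \frac1n\EE\Tr A_{d,n}^w\xrightarrow[n\to\infty]{}M_d(w):=A_d^w(o,o)
\end{equation}
for fixed $d\ge2$ and fixed $w$, and they expressed $M_d(w)$ through non-crossing partitions. They also explained the connection with Nica's theorem~\cite{Nica} on independent random permutation matrices.

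Several refinements of \eqref{eq:DS} are known. Coste, Lambert and Zhu~\cite{CLZ} studied fluctuations for sums of permutation matrices. For fixed $d\ge3$, Adhikari and Dembo~\cite{AD} obtained a local law for the singular values of $A_{d,n}-z$. He and Huang~\cite{HH} recently proved the oriented Kesten--McKay conjecture, which was the motivation of~\cite{DS}. For general polynomials in independent permutation matrices, Bordenave and Collins~\cite{BC19,BC23} established convergence of operator norms, and Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV} obtained bounds on traces and norms that depend polynomially on the degree; see also~\cite{CGV}.

The bounds of~\cite{CGTV,CGV} are the closest to ours. They measure the error against the largest norm of the polynomial over all unitary substitutions, which is $d^k$ for a word of length $k$ in a sum of $d$ unitaries. They also treat one polynomial at a time, with a failure probability that is a negative power of $n$. Such probabilities are unavoidable~\cite{Friedman08,Parraud}, and they do not allow a union bound over $\Sigma^k$ when $k\gg\log n$.

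In this paper we extend \eqref{eq:DS} to all words of polynomial length at once. The error is measured against the $L^2$ norm $\sqrt{M_d(ww^*)}$ of the word on the tree, which is only $d^{k/2}$ for $w=1^k$.

\begin{theorem}[Star moments of long words]\label{thm:words}
There is an absolute constant $C$ such that, for all integers $n>d\ge2$ and $r\ge d$, the following holds with probability at least $1-r^C/n-e^{-r}$. Every word $w$ of length $|w|\le r$ satisfies
\[
 \bigl|\Tr A_{d,n}^w-d^{|w|}-(n-1)M_d(w)\bigr|\le r^C\sqrt{M_d(ww^*)}.
\]
\end{theorem}

The term $d^{|w|}$ comes from the constant vector. Since $0\le\Tr A_{d,n}^w\le nd^{|w|}$, the choice $r=\lceil\log n\rceil$ gives back \eqref{eq:DS}. The theorem remains informative as long as $r=o(n^{1/C})$.

When $d\ge3$ we can also allow cancellation between words. Let $p=\sum_wp_wx^w$ be a polynomial with complex coefficients in two non-commuting variables $x,x^*$. We write $p(X):=\sum_wp_wX^w$ and
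\[
 M_d(p):=\sum_wp_wM_d(w),\qquad \|p\|_2:=\sqrt{M_d(pp^*)}.
\]
The \emph{Hankel rank} $\rk p$ is the rank of the matrix $(p_{uv})_{u,v}$ indexed by pairs of words, a classical measure of complexity~\cite{Fliess,Nisan}. A word of length $k$ has rank $k+1$. A polynomial built by sums and products from $s$ occurrences of $x$, $x^*$ and scalars has rank at most $2s$ (see Lemma~\ref{lem:rank}), although it may have exponentially many monomials.

\begin{theorem}[Star moments of polynomials of small rank]\label{thm:poly}
There is an absolute constant $C$ such that, for all integers $n>d\ge3$ and $r\ge d$, the following holds with probability at least $1-r^C/n-e^{-r}$. Every polynomial $p$ with $\rk p\le r$ satisfies
\[
 \bigl|\Tr p(A_{d,n})-p(d)-(n-1)M_d(p)\bigr|\le r^C\|p\|_2.
\]
\end{theorem}

No bound on the coefficients is assumed, and $p$ may be chosen after the digraph has been sampled. The two theorems lead to relative estimates for norms. Let $B_{d,n}$ be the restriction of $A_{d,n}$ to the orthogonal complement of the constant vector.

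\begin{theorem}[Uniform strong convergence]\label{thm:norm}
There is an absolute constant $\alpha>0$ such that, for all large $n$ and all $2\le d\le n^\alpha$, the following holds with probability at least $1-n^{-1/2}$. If $d\ge3$, every polynomial $p$ with $\rk p\le n^\alpha$ satisfies
\begin{align}
 \Bigl|\frac1{n-1}\Tr\bigl(p(B_{d,n})p(B_{d,n})^*\bigr)-\|p\|_2^2\Bigr|&\le n^{-1/2}\|p\|_2^2,\label{eq:HS}\\
 \bigl|\,\|p(B_{d,n})\|-\|p(A_d)\|\,\bigr|&\le n^{-\alpha}\|p(A_d)\|.\label{eq:op}
\end{align}
If $d=2$, the same holds for every monomial $p$ with $\rk p\le n^\alpha$.
\end{theorem}

The range of Theorem~\ref{thm:norm} cannot be more than polynomial in $n$. Its statement on polynomials is false for $d=2$, and so is its analogue for tuples of permutation matrices. We prove these facts in Section~\ref{sec:range}. Our argument gives a large $C$ and a small $\alpha$, and we do not determine the optimal exponents.

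The proofs, given in Section~\ref{sec:proofs}, rest on one moment estimate for weighted counts of closed non-backtracking paths (Proposition~\ref{prop:moment}). Following Friedman~\cite{Friedman08} and Bordenave~\cite{Bordenave}, we exclude small subgraphs with two cycles, called tangles, and we centre the random matching. As in~\cite{FS,BC23}, we cut paths at the branching vertices of the graph they span. To reach polynomial lengths and moments of polynomial order, we keep the indicator of the tangle-free event inside the expectation and expand it by a truncated sieve, which preserves the cancellation due to centring. We combine this with a factorization bound for walk counts in $T_d$ that loses only a polynomial factor per cut.

\section{Combinatorial proofs}\label{sec:proofs}

All constants implied by $O(\cdot)$ are absolute.

\subsection{Walks in the directed tree.}

A walk in a digraph may cross arcs in either direction. Its \emph{pattern} is the word recording a forward step by $1$ and a backward step by $*$. A \emph{$w$-walk} is a walk with pattern $w$. We reserve the word \emph{path} for non-backtracking walks, in which no step is immediately undone along the same arc. A function of patterns is applied to a path through its pattern.

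The \emph{runs} of a word are its maximal alternating factors. In a $d$-regular digraph, possibly with loops and multiple arcs, the number of paths from a given vertex whose pattern is a given word $\sigma$ with $t$ runs is
\[
 \nu(\sigma):=d^t(d-1)^{|\sigma|-t}.
\]
The automorphisms of $T_d$ act transitively on the paths with a given pattern. Hence $p(A_d)(u,v)$ depends only on the pattern $\sigma$ of the path from $u$ to $v$, and we denote it by $c_p(\sigma)$. For $p=x^w$ we write $c_w$ and $\|w\|_2$. Thus
\[
 c_p(\varnothing)=M_d(p),\qquad \sum_\sigma\nu(\sigma)c_p(\sigma)=p(d),\qquad\sum_\sigma\nu(\sigma)|c_p(\sigma)|^2=\|p\|_2^2.
\]
Let $A$ be the adjacency matrix of a $d$-regular multigraph on $[n]$, and let $Q_\sigma(u,v)$ count its paths from $u$ to $v$ with pattern $\sigma$. Lifting walks to $T_d$ gives $p(A)=\sum_\sigma c_p(\sigma)Q_\sigma$. Therefore
\begin{equation}\label{eq:Z}
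 \Tr p(A)-p(d)-(n-1)M_d(p)=Z(c_p),\quad\text{where}\quad Z(c):=\sum_{\sigma\ne\varnothing}c(\sigma)\bigl(\Tr Q_\sigma-\nu(\sigma)\bigr).
\end{equation}

We measure a pattern with runs of lengths $L_1,\dots,L_t$ by its \emph{weight}
\[
 \omega(\sigma):=\begin{cases}(d-1)^{|\sigma|}&\text{if }d\ge3,\\ \prod_{i=1}^t2\lceil L_i/2\rceil&\text{if }d=2.\end{cases}
\]
Clearly $\omega(\sigma^*)=\omega(\sigma)$, and every factor of $\sigma$ has weight at most $\omega(\sigma)$.

\begin{lemma}\label{lem:weight}
For all words $\sigma,\sigma'$,
\[
 |\sigma|\le\omega(\sigma)\le d^{|\sigma|}\qquad\text{and}\qquad\omega(\sigma\sigma')\le\omega(\sigma)\omega(\sigma')\le(|\sigma|+1)\,\omega(\sigma\sigma').
\]
Moreover $\sum_\sigma\nu(\sigma)\omega(\sigma)^{-4}\le2$. In particular, $\sum_{\omega(\sigma)\le R}\nu(\sigma)\le2R^4$ for every $R\ge1$.
\end{lemma}

\begin{proof}
For $d\ge3$ the displayed inequalities are clear, and the series is at most $\sum_m(2d)^m(d-1)^{-4m}\le\sum_m(3/8)^m$.

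For $d=2$, put $\rho(L):=2\lceil L/2\rceil$. Then $\max(2,L)\le\rho(L)\le L+1\le2^L$, and
\[
 \rho(L+L')\le\rho(L)+\rho(L')\le\rho(L)\rho(L')\le(L+1)\rho(L+L').
\]
This gives the inequalities, since a concatenation merges at most two runs. A non-empty word is determined by its first letter and its run lengths. So the series equals $1+2\sum_{t\ge1}\beta^t$, where $\beta=2\sum_L\rho(L)^{-4}=\zeta(4)/4<1/3$.
\end{proof}

We call a complex function $c$ on the non-empty words \emph{$\Lambda$-tame} if there is a function $\Phi\ge0$ on the non-empty words, with $\Phi(\sigma^*)=\Phi(\sigma)$, such that
\begin{enumerate}[label=(T\arabic*)]
\item $\sum_\sigma\nu(\sigma)\Phi(\sigma)^2\le\Lambda$;
\item $\Phi(\sigma)\le\omega(\sigma)^{-1/2}$ for all $\sigma$;
\item $|c(\sigma_1\cdots\sigma_j)|\le\Lambda^j\,\Phi(\sigma_1)\cdots\Phi(\sigma_j)$ for all $j\ge1$ and all non-empty words $\sigma_1,\dots,\sigma_j$.
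\end{enumerate}

\begin{lemma}[Words are tame]\label{lem:words}
Let $d\ge2$ and $1\le|w|\le r$. Then $c_w/\|w\|_2$ is $2r^2$-tame.
\end{lemma}

\begin{proof}
Let $\Phi(\sigma):=\max_uc_u(\sigma)/\|u\|_2$, where $u$ ranges over the non-empty factors of $w$ and of $w^*$. There are at most $2r^2$ of them, which gives (T1). The symmetry follows from $c_{u^*}(\sigma^*)=c_u(\sigma)$.

A walk in a tree visits every vertex of the path between its endpoints, and the first visits occur in order. Cutting at these times, as in~\cite{Friedman03,CGTV}, we get
\[
 c_w(\sigma_1\cdots\sigma_j)\le\sum_{w=u_1\cdots u_j}c_{u_1}(\sigma_1)\cdots c_{u_j}(\sigma_j),
\]
a sum over at most $r^j$ factorizations into non-empty words. Since the entries of $A_d$ are non-negative,
\[
 \|uv\|_2^2=\sum_z\Bigl(\sum_yA_d^u(o,y)A_d^v(y,z)\Bigr)^2\ge\sum_{y,z}A_d^u(o,y)^2A_d^v(y,z)^2=\|u\|_2^2\|v\|_2^2.
\]
Hence $\prod_i\|u_i\|_2\le\|w\|_2$, and (T3) follows.

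For (T2) we need $\omega(\sigma)c_u(\sigma)^2\le\|u\|_2^2$. If $d\ge3$, this holds because $\omega\le\nu$. If $d=2$, we use a reflection principle. Suppose that $\sigma'$ is obtained from $\sigma$ by deleting the last two letters of a run of length at least $3$. Let $o=v_0,\dots,v_m$ be a path with pattern $\sigma$, in which this run ends at $v_i$. The path $(v_{i-2},v_{i-1},v_i)$ has the same pattern as its reversal. So some automorphism $\theta$ of $T_d$ fixes $v_{i-1}$ and exchanges $v_{i-2}$ with $v_i$. The walk
\[
 v_0,\dots,v_{i-2}=\theta(v_i),\theta(v_{i+1}),\dots,\theta(v_m)
\]
has pattern $\sigma'$. It does not backtrack at $v_{i-2}$, since the letters of $\sigma$ in positions $i-2$, $i$ and $i+1$ agree when $i<m$. Given a $u$-walk from $o$ to $v_m$, apply $\theta$ to the part that follows its first visit to $v_{i-1}$. This is an injection into the $u$-walks from $o$ to $\theta(v_m)$, so $c_u(\sigma)\le c_u(\sigma')$.

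If $\sigma$ has runs of lengths $L_1,\dots,L_t$, repeated deletions produce $\prod_i\lceil L_i/2\rceil$ distinct patterns, counting $\sigma$ itself. Each of them has $\nu=2^t$ and contributes at least $2^tc_u(\sigma)^2$ to $\|u\|_2^2$. This proves (T2).
\end{proof}

For polynomials, linear algebra takes the place of positivity.

\begin{lemma}\label{lem:rank}
We have $\rk p^*=\rk p$, and both $\rk(p+g)$ and $\rk(pg)$ are at most $\rk p+\rk g$. If $p\ne0$, then $\deg p<\rk p$. Finally, the matrix $(c_p(\sigma\sigma'))_{\sigma,\sigma'}$ has rank at most $\rk p$.
\end{lemma}

\begin{proof}
The claims on adjoints and sums are clear. For products, write
\[
 (pg)_{uv}=\sum_{u=u'u''}p_{u'}g_{u''v}+\sum_{v=v'v'',\ v'\ne\varnothing}p_{uv'}g_{v''}.
\]
The rows of the first matrix are combinations of rows of $(g_{uv})$, and the columns of the second are combinations of columns of $(p_{uv})$. If $w$ is a longest word with $p_w\ne0$, its prefixes and suffixes index a triangular submatrix of size $|w|+1$ with diagonal entries $p_w$.

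Let $f_u(\sigma)$ count the $u$-walks from $o$ that reach the endpoint of a given path with pattern $\sigma$ at their last time, and not before. Then $c_p(\sigma\sigma')=\sum_{u,v}f_u(\sigma)\,p_{uv}\,c_v(\sigma')$, which proves the last claim.
\end{proof}

\begin{lemma}[Reduction to finitely many tame functions]\label{lem:net}
Let $r\ge d\ge3$. There is a family $\cF$ of at most $\exp(O(r^4))$ functions, all $8r^4$-tame and supported on words of length at most $r$, such that for every $d$-regular multigraph on $[n]$ and every $p$ with $\rk p\le r$,
\[
 |Z(c_p)|\le2r\,\|p\|_2\max_{c\in\cF}|Z(c)|.
\]
\end{lemma}

\begin{proof}
For $1\le m\le r$, let $\mathcal U_m$ be the set of unit vectors $\xi\in\ell^2(\Sigma^m)$ such that, for each $0\le i\le m$, the matrix $(\xi(\sigma\sigma'))$ indexed by $\Sigma^i\times\Sigma^{m-i}$ has rank at most $2r$. For non-empty $\sigma,\sigma'$, the ratio $\nu(\sigma\sigma')/(\nu(\sigma)\nu(\sigma'))$ is $1$ or $(d-1)/d$, and it depends only on the last letter of $\sigma$ and the first letter of $\sigma'$. Split the rows according to their last letter and apply Lemma~\ref{lem:rank}. This shows that
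\begin{equation}\label{eq:layers}
 c_p=\sum_{m=1}^r\lambda_m\,\xi_m/\sqrt\nu\quad\text{on non-empty words, with }\xi_m\in\mathcal U_m\text{ and }0\le\lambda_m\le\|p\|_2.
\end{equation}

We put $\xi\in\mathcal U_m$ in the canonical tensor-train form of~\cite{Oseledets}. Let $H_i\subseteq\ell^2(\Sigma^i)$ be the column space of the $i$th matrix above, so that $H_i\subseteq H_{i-1}\otimes\ell^2(\Sigma)$. Choose orthonormal bases $(\eta_{i,a})_a$ of the $H_i$, with $\eta_{0,1}=1$ and $\eta_{m,1}=\xi$. For $s\in\Sigma$, define the matrix $V_i(s)$ by $\eta_{i,b}(\sigma s)=\sum_a\eta_{i-1,a}(\sigma)V_i(s)_{ab}$, and pad it with zeros to size $2r\times2r$. By construction and orthonormality,
\begin{equation}\label{eq:TT}
 \xi(s_1\cdots s_m)=\bigl[V_1(s_1)\cdots V_m(s_m)\bigr]_{11},\qquad\sum_{s\in\Sigma}V_i(s)^*V_i(s)\le I.
\end{equation}
Iterating the second relation, we see that each function
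\[
 s_1\cdots s_l\longmapsto\bigl[V_{i+1}(s_1)\cdots V_{i+l}(s_l)\bigr]_{ab}\qquad(0\le i<i+l\le m),
\]
extended by zero to words of other lengths, has $\ell^2$ norm at most $1$. Together with their compositions with $\sigma\mapsto\sigma^*$, these form at most $8r^4$ functions. Let $\sqrt\nu\,\Phi$ be the maximum of their moduli. Then (T1) holds with $\Lambda=8r^4$, and (T2) holds because $\nu\ge\omega$ when $d\ge3$. Expand the product \eqref{eq:TT} at $j-1$ places and use $\prod_i\nu(\sigma_i)\le2^j\nu(\sigma_1\cdots\sigma_j)$. This gives (T3) for $c=\xi/\sqrt\nu$, with the factor $(2r)^{j-1}2^{j/2}$. So $\xi/\sqrt\nu$ is $8r^4$-tame.

The matrices in \eqref{eq:TT} are contractions and have at most $8r^3$ entries in total. If two such lists differ entrywise by at most $8^{-r}$, the corresponding vectors differ in $\ell^1$ norm by at most $2^m\cdot m\cdot2r\cdot8^{-r}\le1$. Hence $\mathcal U_m$ has a subset $\mathcal N_m$ of size $\exp(O(r^4))$ that comes within $\ell^1$ distance $1$ of each of its points. Add to $\mathcal N_m$ the $2^m$ coordinate vectors, which lie in $\mathcal U_m$. The supremum over $\mathcal U_m$ of the modulus of any linear form is now at most twice its maximum over $\mathcal N_m$. By \eqref{eq:layers}, the family $\cF:=\{\xi/\sqrt\nu:\xi\in\mathcal N_m,\ 1\le m\le r\}$ has the required property.
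\end{proof}

\subsection{Tangles in the configuration model.}

In this subsection and the next, we fix an integer $\Lambda\ge\max(d,20)$ and assume that $n\ge\Lambda^{C_0}$. Here $C_0$ is a sufficiently large absolute constant, on which the implied constants do not depend. We set
\[
 N:=nd,\qquad Y:=\Lambda^{12},\qquad X:=Y^8.
\]

Index the outgoing half-arcs, and separately the incoming half-arcs, by $\Omega:=[n]\times[d]$. A \emph{link} is a pair $e=(a,b)\in\Omega^2$. We view it as an arc from the vertex of $a$ to the vertex of $b$, occupying the outgoing half-arc $a$ and the incoming half-arc $b$. Two distinct links \emph{conflict} if they occupy a common half-arc. A set $F$ of links is \emph{consistent} if no two of them conflict. We also view $F$ as a multigraph on the vertices that it touches. Degrees in $F$ ignore orientation, loops count twice, and the \emph{excess} $\ex(F)$ is the number of links minus the number of vertices.

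Let $\pi$ be a uniform permutation of $\Omega$, seen as a consistent set of $N$ links. It defines a $d$-regular multigraph on $[n]$, to which $Z$ refers from now on. Conditionally on being simple, this multigraph has the law of $G_{d,n}$. We write
\[
 \II_F:=\II_{\{F\subseteq\pi\}},\qquad P(e):=\II_{\{e\in\pi\}},\qquad\uP(e):=P(e)-1/N.
\]

We extend the word \emph{path} to walks along arbitrary links that never leave a vertex by the half-arc through which they have just arrived. In a consistent set of links, this is the usual non-backtracking condition. A path is \emph{closed} if it ends at its starting vertex; no condition relates its last step to its first. Choosing the half-arcs of departure and arrival step by step, we find that for all $u,v\in[n]$ and $\sigma\ne\varnothing$,
\begin{equation}\label{eq:count}
 N^{-|\sigma|}\,\#\{\text{paths from $u$ to $v$ with pattern }\sigma\}=\nu(\sigma)/n.
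\end{equation}

Let $E$ be the $\Omega\times[n]$ incidence matrix of half-arcs and vertices. For $\sigma=s_1\cdots s_m$ we have
\[
 Q_\sigma=E^*P^{s_1}R_2P^{s_2}\cdots R_mP^{s_m}E,\qquad R_i:=EE^*-\II_{\{s_i\ne s_{i-1}\}}I.
\]
The orthogonal projection onto the constant vectors commutes with $P$ and with each $R_i$. So replacing $P$ by $\uP$ in this product subtracts $\nu(\sigma)/n$ from every entry. Consequently
\begin{equation}\label{eq:centred}
 Z(c)=\sum_{\gamma}c(\gamma)\prod_{e\text{ a step of }\gamma}\uP(e),
\end{equation}
where $\gamma$ ranges over all non-empty closed paths.

A \emph{tangle} is a consistent set of links that has minimum degree at least $2$, has excess at least $1$, and is the set of links of some path of weight at most $X$. In particular it is connected and has at most $X$ links. Let $\cE$ be the event that $\pi$ contains no tangle. Our theorems follow from the next estimate, which is proved in Section~\ref{sec:moment}.

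\begin{proposition}[Moment estimate]\label{prop:moment}
Let $c$ be $\Lambda$-tame and supported on words of length at most $r$. For every even $q\ge2$ with $qr\le\Lambda$,
\[
 \EE\bigl[\II_\cE\,|Z(c)|^q\bigr]\le\Lambda^{O(q)}.
\]
\end{proposition}

We first describe the graphs that occur in its proof. A \emph{system} is a $q$-tuple of non-empty closed paths of total length at most $\Lambda$. Let $\Gamma$ be its set of links, and call its starting vertices \emph{marked}. Let $b\le q$ be the number of marked vertices. We allow the empty system, for which $\Gamma=\emptyset$.

Let $U$ be the union of $\Gamma$ and some tangles, possibly none. Its \emph{nodes} are the marked vertices and the vertices of degree at least $3$. Every other vertex has degree $2$, and the two link ends there occupy distinct half-arcs. Each component of $U$ contains a cycle and a node. Hence $U$ splits into \emph{chains}, which are link-disjoint paths between nodes with no node in their interior. If there are $h_U$ chains and $v_U$ nodes, then $2h_U\ge3(v_U-b)$, and so
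\begin{equation}\label{eq:chains}
 h_U-v_U=\ex(U)\ge0,\qquad h_U\le3\bigl(\ex(U)+b\bigr).
\end{equation}
We write $h:=h_\Gamma$ and note that $\ex(\Gamma)+b\le h$. We will use three properties of chains.
\begin{enumerate}[label=(C\arabic*)]
\item A link that conflicts with another link of $U$ is the first or last link of its chain.
\item A chain of $U$ is either contained in $\Gamma$ or shares no link with it. Each chain of $\Gamma$ is a concatenation of chains of $U$.
\item A chain of $U$ that shares a link with one of the tangles is contained in it, and has weight at most $X^2$.
\end{enumerate}
Only the weight bound requires an explanation. The path defining the tangle cannot turn back inside the chain. So either it crosses the chain completely, or it covers the chain by an initial segment and a final segment. In both cases Lemma~\ref{lem:weight} gives the bound.

A sequence $(T_1,\dots,T_j)$ of tangles, with $0\le j\le\Lambda$, is \emph{proper} if its union $K$ is consistent and no $T_l$ is contained in the union of the preceding ones. Its \emph{index} is $i:=\ex(\Gamma\cup K)-\ex(\Gamma)$.

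\begin{lemma}[Counting tangles]\label{lem:tangles}
Fix a system. A proper sequence of length $j$ and index $i$ satisfies $i\ge0$ and $j\le h+i$, and $U:=\Gamma\cup K$ has at most $3(h+i)$ chains. Moreover, for each $i\ge0$,
\[
 \sum_{\text{proper sequences of index }i}N^{-|K\setminus\Gamma|}\le\Lambda^{O(h+i)}n^{-i}.
\]
\end{lemma}

\begin{proof}
Adding a tangle to a set of links that does not contain it raises the excess by at least $1$. This is clear if the two have no common vertex. Otherwise, each new vertex meets at least two ends of new links, and by connectedness some new link has an end at an old vertex. So there are more new links than new vertices. It follows that $i\ge0$ and $j\le\ex(K)$. Since no component of $U$ is a tree, $\ex(K)\le\ex(U)\le h+i$. The bound on the number of chains follows from \eqref{eq:chains}.

To bound the sum, we first choose $U$. Suppose that $h'\le3(h+i)$ of its chains lie outside $\Gamma$. Their interior vertices are not in $\Gamma$, so exactly $h'-i$ nodes of $U$ are not vertices of $\Gamma$. There are at most $n^{h'-i}$ choices for these nodes. As $U$ has at most $\Lambda+\Lambda X$ vertices, there are then $\Lambda^{O(1)}$ choices for the endpoints of each new chain. Given its endpoints, the sum of $N^{-|\kappa|}$ over all possibilities $\kappa$ for that chain is at most $2X^8/n$, by (C3), \eqref{eq:count} and Lemma~\ref{lem:weight}. Thus $\sum_UN^{-|U\setminus\Gamma|}\le\Lambda^{O(h+i)}n^{-i}$.

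Given $U$, the set $K$ is a union of chains, which leaves at most $2^{3(h+i)}$ choices. Since $K$ is consistent, it contains at most $2X^4$ paths of weight at most $X$ from each vertex. So each of the $j\le h+i$ tangles can be chosen in $\Lambda^{O(1)}$ ways.
\end{proof}

The next lemma transfers estimates to the uniform model. It uses a standard switching argument, in the manner of~\cite{McKay84}.

\begin{lemma}\label{lem:simple}
We have $\PP(\pi\text{ is simple})\ge e^{-6d^2}$ and $\PP(\cE^c\mid\pi\text{ is simple})\le\Lambda^{O(1)}/n$.
\end{lemma}

\begin{proof}
Call a loop, or a consistent pair of links with the same tail and the same head, a \emph{defect}. Let $\mathcal A$ be the event that $\pi$ contains no member of some given family of defects. We claim that for every consistent $T$ with $|T|\le X$,
\begin{equation}\label{eq:switch}
 \PP(T\subseteq\pi\mid\mathcal A)\le(N-X-3d^2)^{-|T|}\le2N^{-|T|}.
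\end{equation}
Fix $e=(a,b)\in T$, going from $u$ to $v$, and let $\pi\in\mathcal A$ contain $T$. Choose $(a',b')\in\pi\setminus T$ whose head is neither $u$ nor an out-neighbour of $u$, and whose tail is neither $v$ nor an in-neighbour of $v$. There are at least $N-X-2d(d+1)\ge N-X-3d^2$ choices. Replacing the two links by $(a,b')$ and $(a',b)$ creates no defect and preserves $T\setminus\{e\}$. Given $e$, the result determines both $\pi$ and the chosen link. Induction on $|T|$ gives \eqref{eq:switch}.

There are $nd^2$ loops and at most $n^2d^4$ other defects. Excluding them one at a time and using \eqref{eq:switch}, we get
\[
 \PP(\pi\text{ is simple})\ge(1-2/N)^{nd^2}(1-2/N^2)^{n^2d^4}\ge e^{-4d-4d^2}\ge e^{-6d^2}.
\]
Next, apply \eqref{eq:switch} to each tangle, and use Lemma~\ref{lem:tangles} with the empty system. The conditional probability of $\cE^c$ is at most $2\sum_{i\ge1}\Lambda^{O(i)}n^{-i}\le\Lambda^{O(1)}/n$.
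\end{proof}

The absence of tangles is used only through the following bound.

\begin{lemma}[Few paths without tangles]\label{lem:detour}
Let $\Gamma$ be the set of links of a system. Let $F,D\subseteq\Gamma$ be disjoint, where $F$ is consistent and contains no tangle. Write $t_D(y)$ for the number of steps of a path $y$ in $D$. Then
\[
 \sum_y\omega(y)^{-1/2}N^{-t_D(y)}\le\Lambda^5,
\]
where $y$ ranges over the non-empty paths in $F\cup D$ of length at most $\Lambda$.
\end{lemma}

\begin{proof}
Call a possibly empty path \emph{light} if it lies in $F$ and has length at most $\Lambda$ and weight at most $Y$. We first show that there are at most $4\Lambda+1$ light paths from $u$ to $v$. Fix one of them, $y_0$. As $y$ ranges over all of them, the elements $yy_0^{-1}$ of the fundamental group of $F$ at $u$ are distinct.

Suppose that two of these elements do not commute. The cyclic reduction of their commutator is a non-empty closed path. It is a concatenation of at most eight subpaths of light paths or their reversals, so it has weight at most $Y^8=X$. Its links form a connected graph of minimum degree at least $2$. This graph is not a cycle, because a commutator crosses each link equally often in both directions, whereas a path on a cycle always moves in the same direction. So the graph is a tangle, a contradiction.

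The elements $yy_0^{-1}$ therefore commute. As the fundamental group is free, they lie in a cyclic subgroup. They have length at most $2\Lambda$, and the $j$th power of a non-trivial element has length at least $|j|$. So there are at most $4\Lambda+1$ of them.

Since $\Gamma$ has at most $\Lambda$ vertices and at most $\Lambda$ links, at most $10\Lambda^4$ paths in $\Gamma$ consist of a light path followed by one step. Cut a path $y$ from the sum into such blocks, ending a block as soon as it crosses $D$ or its weight exceeds $Y$. If the blocks are $y_1,\dots,y_j$, then $\prod_l\omega(y_l)\le\Lambda^{2(j-1)}\omega(y)$ by Lemma~\ref{lem:weight}. Every block but the last satisfies $\omega(y_l)^{-1/2}N^{-t_D(y_l)}\le\Lambda^{-6}$. Hence the sum is at most
\[
 \sum_{j\ge1}(10\Lambda^4)^j\Lambda^{-5(j-1)}\le20\Lambda^4\le\Lambda^5.\qedhere
\]
\end{proof}

\subsection{The moment estimate.}\label{sec:moment}

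Links crossed only once must be handled by cancellation. Without the indicator of $\cE$, the estimate we need is a weak form of one in~\cite{Bordenave}. We include a short proof.

\begin{lemma}\label{lem:perm}
Let $F,S$ be disjoint sets of links with $|F|\le\Lambda^2X$ and $|S|\le\Lambda$. Suppose that no link of $S$ conflicts with a link of $F\cup S$. Then
\[
 \Bigl|\EE\Bigl[\II_F\prod_{e\in S}\uP(e)\Bigr]\Bigr|\le3N^{-|F|-|S|}\Lambda^{-2|S|}.
\]
\end{lemma}

\begin{proof}
We may assume that $F$ is consistent. Let $W:=N/\Xi$, where $\Xi$ has the Gamma distribution with shape $N+1$. For integers $0\le t\le\sqrt N$ we have $\EE W^t=N^t(N-t)!/N!\le2$. A consistent set of $t$ links thus lies in $\pi$ with probability $N^{-t}\EE W^t$. Expanding the product, we find that the expectation in the statement equals
\[
 N^{-|F|-|S|}\,\EE\bigl[W^{|F|}(W-1)^{|S|}\bigr].
\]
The event $|W-1|\le\Lambda^{-2}$ contributes at most $2\Lambda^{-2|S|}$ in modulus to the last expectation. By Chernoff's bound, its complement has probability at most $2\exp(-c_0N\Lambda^{-4})\le\frac14\Lambda^{-4\Lambda}$, for an absolute $c_0>0$. The second moment of $W^{|F|}(W-1)^{|S|}$ is at most $\EE W^{2|F|}+\EE W^{2|F|+2|S|}\le4$. By the Cauchy--Schwarz inequality, the complement contributes at most $\Lambda^{-2\Lambda}$.
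\end{proof}

We now show that enough of this cancellation survives on $\cE$.

\begin{lemma}[Cancellation on the tangle-free event]\label{lem:cancel}
Consider a non-empty system whose set of links $\Gamma$ has $h$ chains. Let $S$ be a union of chains and let $F\subseteq\Gamma\setminus S$. Put $\omega_S:=\prod_{\kappa\subseteq S}\omega(\kappa)$, the product being over chains of $\Gamma$. Then
\[
 \Bigl|\EE\Bigl[\II_\cE\,\II_F\prod_{e\in S}\uP(e)\Bigr]\Bigr|\le\Lambda^{O(h)}N^{-|F|-|S|}\,\omega_S^{-2}.
\]
\end{lemma}

\begin{proof}
We expand $\II_\cE$ by a sieve of broken-circuit type~\cite{Whitney,Dohmen}. Fix a total order on all tangles. Let $\cS_j$ be the set of sequences $T_1>\dots>T_j$ with consistent union $K$ such that, for every $l\le j$, the smallest tangle contained in $T_1\cup\dots\cup T_l$ is $T_l$. For $j\le\Lambda$, these sequences are proper. Put
\[
 \mathcal R_j:=\sum_{\cS_j}\II_K\prod_{T<T_j}(1-\II_T),
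\]
where for $j=0$ the product runs over all tangles, so that $\mathcal R_0=\II_\cE$. Substitute
\[
 \prod_{T<T_j}(1-\II_T)=1-\sum_{T<T_j}\II_T\prod_{T'<T}(1-\II_{T'}).
\]
The term indexed by $(T_1,\dots,T_j,T)$ vanishes unless this sequence is in $\cS_{j+1}$. Hence $\mathcal R_j=\sum_{\cS_j}\II_K-\mathcal R_{j+1}$, and
\begin{equation}\label{eq:sieve}
 \Bigl|\II_\cE-\sum_{j<\Lambda}(-1)^j\sum_{\cS_j}\II_K\Bigr|=\mathcal R_\Lambda\le\sum_{\cS_\Lambda}\II_K.
\end{equation}
We claim that a sequence in $\cS_j$ of index $i$, where $j\le\Lambda$, contributes at most
\begin{equation}\label{eq:term}
 \Lambda^{O(h+i)}N^{-|F|-|S|-|K\setminus\Gamma|}\,\omega_S^{-2}
\end{equation}
to the resulting bound on the expectation. Note that $|F\cup K\cup S|\ge|F|+|S|+|K\setminus\Gamma|$.

Suppose first that $j<\Lambda$, and let $U:=\Gamma\cup K$. Split $S\setminus K$ into the set $S_1$ of links that are first or last in a chain of $U$, and the rest $S_2$. By Lemma~\ref{lem:tangles}, $|S_1|\le6(h+i)$. On the event $K\subseteq\pi$, each factor $\uP(e)$ with $e\in S\cap K$ equals $1-1/N$. Expand the factors indexed by $S_1$, and apply Lemma~\ref{lem:perm} to those indexed by $S_2$, as (C1) permits. This gives
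\[
 \Bigl|\EE\Bigl[\II_{F\cup K}\prod_{e\in S}\uP(e)\Bigr]\Bigr|\le3\cdot2^{|S_1|}N^{-|F\cup K\cup S|}\Lambda^{-2|S_2|}.
\]
Each chain $\kappa$ of $U$ inside $S$ either lies in $K$ and has weight at most $X^2$, or lies in $S_1\cup S_2$ and has weight at most $d^{|\kappa|}\le\Lambda^{|\kappa|}$. By (C2) and Lemma~\ref{lem:weight}, $\omega_S\le X^{6(h+i)}\Lambda^{|S_1|+|S_2|}$. This proves \eqref{eq:term} for $j<\Lambda$.

For $j=\Lambda$ we use $|\uP|\le1$ on $S\cap K$ and $|\uP|\le P+1/N$ on $S\setminus K$. Lemma~\ref{lem:perm}, applied with no centred factor, gives
\[
 \EE\Bigl[\II_{F\cup K}\prod_{e\in S}|\uP(e)|\Bigr]\le3\cdot2^{|S|}N^{-|F\cup K\cup S|}.
\]
Now $|S|\le\Lambda=j\le h+i$ and $\omega_S\le\Lambda^{|S|}$, so \eqref{eq:term} holds again.

By Lemma~\ref{lem:tangles}, the sum of \eqref{eq:term} over all sequences in \eqref{eq:sieve} is at most
\[
 N^{-|F|-|S|}\,\omega_S^{-2}\sum_{i\ge0}\Lambda^{O(h+i)}n^{-i}\le\Lambda^{O(h)}N^{-|F|-|S|}\,\omega_S^{-2}.\qedhere
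\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
By \eqref{eq:centred},
\begin{equation}\label{eq:expand}
 \EE\bigl[\II_\cE|Z(c)|^q\bigr]\le\sum_{(\gamma_1,\dots,\gamma_q)}\ \prod_{l=1}^q|c(\gamma_l)|\cdot\Bigl|\EE\Bigl[\II_\cE\prod_{e\in\Gamma}\uP(e)^{m_e}\Bigr]\Bigr|.
\end{equation}
The sum runs over systems, and $m_e$ is the total number of crossings of $e$. Each $\gamma_l$ is a concatenation of complete crossings of chains of $\Gamma$. In particular $S:=\{e:m_e=1\}$ is a union of chains.

\emph{The expectation.} For $m\ge2$ we have $\uP(e)^m=(-1/N)^m+\theta_mP(e)$ with a constant $|\theta_m|\le1$. Expand the factors outside $S$ in this way. Let $D$ be the set of links where the first term is chosen, and let $F:=\Gamma\setminus(S\cup D)$. The corresponding expectation vanishes unless $F$ is consistent and contains no tangle, in which case we call $D$ \emph{admissible}. By Lemma~\ref{lem:cancel},
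\begin{equation}\label{eq:expect}
 \Bigl|\EE\Bigl[\II_\cE\prod_{e\in\Gamma}\uP(e)^{m_e}\Bigr]\Bigr|\le\Lambda^{O(h)}N^{-|\Gamma|}\,\omega_S^{-2}\sum_{D\text{ admissible}}N^{-|D|}\prod_{e\in D}N^{-(m_e-2)}.
\end{equation}

\emph{The coefficients.} Read $\gamma_1,\dots,\gamma_q$ in this order, and call the first two crossings of each chain \emph{early}. A \emph{detour} is a maximal sequence of consecutive non-early crossings within one $\gamma_l$. The system is thus cut into at most $2h$ early crossings and at most $2h+q$ detours. The detours $y$ are paths in $\Gamma\setminus S=F\cup D$, and $\sum_{e\in D}(m_e-2)=\sum_yt_D(y)$. By (T2) and (T3),
\begin{equation}\label{eq:coeff}
 \prod_{l=1}^q|c(\gamma_l)|\le\Lambda^{4h+q}\prod_{\kappa\subseteq S}\Phi(\kappa)\prod_{\kappa\not\subseteq S}\Phi(\kappa)^2\prod_y\omega(y)^{-1/2},
\end{equation}
where $\kappa$ ranges over the chains of $\Gamma$.

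\emph{Summing over systems with a given graph.} Fix $\Gamma$ with its nodes, the set $S$ and an admissible $D$. A system is determined by the ordered list of its at most $4h+q$ pieces, together with the places where the paths end. Each early crossing can be chosen in at most $2h\le2\Lambda$ ways. For each detour, the sum of $\omega(y)^{-1/2}N^{-t_D(y)}$ over all choices is at most $\Lambda^5$, by Lemma~\ref{lem:detour}. Also $\sum_DN^{-|D|}\le(1+1/N)^\Lambda\le3$. By \eqref{eq:expect} and \eqref{eq:coeff}, the systems with given $\Gamma$, nodes and $S$ therefore contribute at most
\[
 \Lambda^{O(h+q)}\prod_{\kappa\subseteq S}N^{-|\kappa|}\Phi(\kappa)\omega(\kappa)^{-2}\prod_{\kappa\not\subseteq S}N^{-|\kappa|}\Phi(\kappa)^2
\]
to \eqref{eq:expand}.

\emph{Summing over graphs.} Let $\chi:=\ex(\Gamma)\ge0$, so that $h\le3(\chi+q)$ by \eqref{eq:chains}. There are at most $n^{h-\chi}$ choices for the nodes, and then at most $\Lambda^{2h}$ choices for the endpoints of the chains. Given its endpoints, we sum over each chain and over whether it belongs to $S$. By \eqref{eq:count}, (T1), Lemma~\ref{lem:weight} and the Cauchy--Schwarz inequality, this gives for each chain a factor of at most
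\[
 \frac1n\sum_{\sigma\ne\varnothing}\nu(\sigma)\bigl(\Phi(\sigma)\omega(\sigma)^{-2}+\Phi(\sigma)^2\bigr)\le\frac{\sqrt{2\Lambda}+\Lambda}n\le\frac{2\Lambda}n.
\]
Altogether,
\[
 \EE\bigl[\II_\cE|Z(c)|^q\bigr]\le\sum_{\chi\ge0}\ \sum_{h\le3(\chi+q)}\Lambda^{O(h+q)}n^{-\chi}\le\sum_{\chi\ge0}\Lambda^{O(\chi+q)}n^{-\chi}\le\Lambda^{O(q)}.\qedhere
\]
\end{proof}

\subsection{Uniform convergence of traces and norms.}

\begin{proof}[Proof of Theorems~\ref{thm:words} and~\ref{thm:poly}]
For Theorem~\ref{thm:words}, the empty word is trivial, and we let $\cF:=\{c_w/\|w\|_2:1\le|w|\le r\}$. For Theorem~\ref{thm:poly}, we take the family of Lemma~\ref{lem:net}. In both cases, by Lemmas~\ref{lem:words} and~\ref{lem:net}, $\cF$ consists of at most $\exp(O(r^4))$ functions that are $8r^4$-tame and supported on words of length at most $r$.

Choose an even integer $q$ with $r^4\le q=O(r^4)$ and $|\cF|e^{6r^2-q}\le e^{-r}$. Put $\Lambda:=20qr$. Since $r\ge2$, we have $\Lambda\le r^{O(1)}$. For $C$ large enough, the statements are therefore void unless $n\ge\Lambda^{C_0}$, which we now assume. By Proposition~\ref{prop:moment} and Markov's inequality, there is an absolute $C_1$ such that
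\[
 \PP\bigl(\cE\text{ and }|Z(c)|>\Lambda^{C_1}\bigr)\le e^{-q}\qquad\text{for all }c\in\cF.
\]
A union bound and Lemma~\ref{lem:simple} give
\[
 \PP\Bigl(\max_{c\in\cF}|Z(c)|>\Lambda^{C_1}\Bigm|\pi\text{ is simple}\Bigr)\le\frac{\Lambda^{O(1)}}n+|\cF|e^{6d^2-q}\le\frac{r^C}n+e^{-r}.
\]
Both theorems now follow from \eqref{eq:Z}, combined for the second with Lemma~\ref{lem:net}.
\end{proof}

To pass to norms we use Haagerup's inequality~\cite[Lemma~1.4]{Haagerup}: on a free group, convolution by a function $\phi$ supported on the elements of length $m$ has operator norm at most $(m+1)\|\phi\|_{\ell^2}$. Summing over $m$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:haagerup}
 \|p\|_2\le\|p(A_d)\|\le(1+\deg p)^{3/2}\|p\|_2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $C\ge1$ be valid in both Theorems~\ref{thm:words} and~\ref{thm:poly}. Set $\alpha:=1/(10C+20)$ and $r:=\lfloor n^{4\alpha}\rfloor$, so that $r^{C+2}\le n^{2/5}$. We work on the event of Theorem~\ref{thm:poly} if $d\ge3$, and on that of Theorem~\ref{thm:words} if $d=2$. It has probability at least $1-n^{-1/2}$ for large $n$. When $d=2$, all polynomials below are monomials. Write $B:=B_{d,n}$, and note that $\Tr p(B)=\Tr p(A_{d,n})-p(d)$.

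If $\rk p\le r/2$, then $\rk(pp^*)\le r$ and $\|pp^*\|_2\le\|p\|_2\|p(A_d)\|\le r^{3/2}\|p\|_2^2$, by Lemma~\ref{lem:rank} and \eqref{eq:haagerup}. The trace estimate for $pp^*$ therefore gives \eqref{eq:HS} for every such $p$.

Now let $p\ne0$ have rank at most $n^\alpha$. Put $m:=\lceil n^{2\alpha}\rceil$ and $g:=(pp^*)^m$. For large $n$ we have $\rk g\le2mn^\alpha\le r/2$. By \eqref{eq:HS} and \eqref{eq:haagerup} for $g$,
\[
 \frac{\|g(A_d)\|^2}{2r^3}\le\frac{\|g\|_2^2}2\le\|g(B)\|^2\le2n\|g\|_2^2\le2n\|g(A_d)\|^2.
\]
Since $\|g(B)\|=\|p(B)\|^{2m}$, and likewise for $A_d$, we get
\[
 n^{-1/(2m)}\|p(A_d)\|\le\|p(B)\|\le n^{1/(2m)}\|p(A_d)\|.
\]
This implies \eqref{eq:op} for large $n$.
\end{proof}

\section{Free probability and the range of the estimates}\label{sec:range}

\subsection{Permutation matrices and degree two.}

The operator $A_d$ is a sum $u_1+\dots+u_d$ of free Haar unitaries. This is the link between \eqref{eq:DS} and the asymptotic freeness of random permutation matrices. One might hope to obtain Theorem~\ref{thm:norm} from the same statement for polynomials in $d$ permutation matrices. That statement is false, because a polynomial that distinguishes the permutations can send many walks to the same vertex. In a $2$-regular digraph, long alternating paths can be used in the same way.

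\begin{proposition}\label{prop:counter}
The following hold for all large $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For any two $n\times n$ permutation matrices $P_1,P_2$, there is a sum $p$ of $O(\log^2n)$ monomials of degree $O(\log n)$ such that $p(P_1,P_2)$ has norm at least $2\|p(u_1,u_2)\|>0$ on the orthogonal complement of the constant vector.
\item For any $2$-regular digraph on $[n]$ with adjacency matrix $A$, there is a polynomial $p$ with $\rk p\le\exp(O(\sqrt{\log n}))$ such that $p(A)$ has norm at least $2\|p(A_2)\|>0$ on that same subspace.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k:=\lceil2\log_2n\rceil$. Among the $2^k\ge n^2$ words of length $k$ in $P_1,P_2$, at least $n$ have entry $1$ in a common position $(1,v)$. Let $p$ be the sum of $m:=16(k+1)^2$ of them. After projecting away the constant vector, the $(1,v)$ entry of $p(P_1,P_2)$ is $m-m/n\ge m/2$. Haagerup's inequality gives $\|p(u_1,u_2)\|\le(k+1)\sqrt m=m/4$.

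(b) Let $t:=\lceil\sqrt{\log n}\,\rceil$ and $L:=\lceil n^{2/t}\rceil$. Consider the $L^t\ge n^2$ patterns made of $t$ runs of the form $\tau_l:=1(*1)^l$, where $0\le l<L$. Each of them has $\nu=2^t$ and length less than $2Lt$.

The function $c_{\tau_l}$ is supported on $\tau_0,\dots,\tau_l$ and equals $1$ at $\tau_l$. Inverting this triangular system, we find a polynomial $p_l$ of rank at most $2L^2$ such that $c_{p_l}$ is the indicator of $\tau_l$. No backtracking can occur between two forward steps. So for each of our patterns $\sigma$, the product of the $p_l$ over its runs is a polynomial $p_\sigma$ of rank at most $2tL^2$ such that $c_{p_\sigma}$ is the indicator of $\sigma$. In particular $p_\sigma(A)=Q_\sigma$.

For some vertex $v$, at least $n$ of these patterns satisfy $Q_\sigma(1,v)\ge1$. Let $p$ be the sum of the $p_\sigma$ over $m:=16\cdot2^t(2Lt)^3=\exp(O(\sqrt{\log n}))$ of them. Then $\rk p\le2mtL^2$. After projecting away the constant vector, the $(1,v)$ entry of $p(A)$ is at least $m-m2^t/n\ge m/2$. By \eqref{eq:haagerup}, $\|p(A_2)\|\le(2Lt)^{3/2}\sqrt{m2^t}=m/4$.
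\end{proof}

The deduction of \eqref{eq:op} from the conclusion of Theorem~\ref{thm:poly} did not use $d\ge3$. Part (b) thus shows that Theorem~\ref{thm:poly} fails for $d=2$.

\subsection{How long can the words be?}

The length and the rank in Theorem~\ref{thm:norm} can be at most of order $n$, whatever the digraph. For polynomials, the characteristic polynomial of $B_{d,n}$ has rank at most $n$ and vanishes at $B_{d,n}$, so it violates \eqref{eq:HS}. For words, take $w=1^k$. Then $c_{ww^*}$ takes the value $d^{k-j}$ on $1^j{*}^j$ for $0\le j\le k$, and vanishes elsewhere. Hence
\[
 \|w\|_2^2=d^k,\qquad\|ww^*\|_2^2=d^{2k}\Bigl(1+k\,\frac{d-1}d\Bigr).
\]
The positive semidefinite matrix $H:=B_{d,n}^{ww^*}$ satisfies $\Tr H^2\le(\Tr H)^2$. So \eqref{eq:HS} can hold for both $w$ and $ww^*$ only if $k\le(2+o(1))n$.

It is also necessary to pass from the expectation in \eqref{eq:DS} to a statement in probability. For fixed $d$, the vertices $1,\dots,d+1$ form a component of $G_{d,n}$ with probability at least a negative power of $n$. On this event $d$ is an eigenvalue of $B_{d,n}$, and $\Tr H\ge d^{2k}$. Thus $\EE\Tr H$ is much larger than $nM_d(ww^*)=nd^k$ once $k$ exceeds a large multiple of $\log n$.

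The exact threshold between $n^\alpha$ and $n$ remains to be found. For the adjacency matrix of an undirected random regular graph, the optimal scale at the spectral edge is known~\cite{HMY}, and our exponents are far from that precision. Finally, our estimates do not bound the least singular value of $A_{d,n}-z$ inside the limiting spectrum, so they do not give a new proof of the oriented Kesten--McKay law of~\cite{HH}.

\begin{thebibliography}{99}

\bibitem{AD} A. Adhikari and A. Dembo, \emph{Spectral measure for uniform $d$-regular digraphs}, arXiv:2310.14132.

\bibitem{Bordenave} C. Bordenave, \emph{A new proof of Friedman's second eigenvalue theorem and its extension to random lifts}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{53} (2020), 1393--1439.

\bibitem{BC19} C. Bordenave and B. Collins, \emph{Eigenvalues of random lifts and polynomials of random permutation matrices}, Ann. of Math. \textbf{190} (2019), 811--875.

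\bibitem{BC23} C. Bordenave and B. Collins, \emph{Norm of matrix-valued polynomials in random unitaries and permutations}, arXiv:2304.05714.

\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, \emph{A new approach to strong convergence}, arXiv:2405.16026.

\bibitem{CGV} C.-F. Chen, J. Garza-Vargas and R. van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.

\bibitem{CLZ} S. Coste, G. Lambert and Y. Zhu, \emph{The characteristic polynomial of sums of random permutations and regular digraphs}, Int. Math. Res. Not. (2024).

\bibitem{DS} B. Dadoun and P. Oliveira Santos, \emph{A combinatorial view on star moments of regular directed graphs and trees}, arXiv:2309.02225.

\bibitem{Dohmen} K. Dohmen, \emph{Improved Bonferroni inequalities via abstract tubes}, Lecture Notes in Math. 1826, Springer, 2003.

\bibitem{FS} O. N. Feldheim and S. Sodin, \emph{A universality result for the smallest eigenvalues of certain sample covariance matrices}, Geom. Funct. Anal. \textbf{20} (2010), 88--123.

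\bibitem{Fliess} M. Fliess, \emph{Matrices de Hankel}, J. Math. Pures Appl. \textbf{53} (1974), 197--222.

\bibitem{Friedman03} J. Friedman, \emph{Relative expanders or weakly relatively Ramanujan graphs}, Duke Math. J. \textbf{118} (2003), 19--35.

\bibitem{Friedman08} J. Friedman, \emph{A proof of Alon's second eigenvalue conjecture and related problems}, Mem. Amer. Math. Soc. \textbf{195} (2008), no.~910.

\bibitem{Haagerup} U. Haagerup, \emph{An example of a non nuclear $C^*$-algebra, which has the metric approximation property}, Invent. Math. \textbf{50} (1979), 279--293.

\bibitem{HH} Y. He and J. Huang, \emph{The oriented Kesten--McKay law for random regular digraphs}, arXiv:2609.05297.

\bibitem{HMY} J. Huang, T. McKenzie and H.-T. Yau, \emph{Ramanujan property and edge universality of random regular graphs}, arXiv:2412.20263.

\bibitem{McKay81} B. D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. \textbf{40} (1981), 203--216.

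\bibitem{McKay84} B. D. McKay, \emph{Asymptotics for $0$-$1$ matrices with prescribed line sums}, in Enumeration and Design, Academic Press, 1984, 225--238.

\bibitem{Nica} A. Nica, \emph{Asymptotically free families of random unitaries in symmetric groups}, Pacific J. Math. \textbf{157} (1993), 295--310.

\bibitem{Nisan} N. Nisan, \emph{Lower bounds for non-commutative computation}, Proc. 23rd ACM Symposium on Theory of Computing (1991), 410--418.

\bibitem{Oseledets} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. \textbf{33} (2011), 2295--2317.

\bibitem{Parraud} F. Parraud, \emph{The tail probability of the norm of polynomials in random permutations}, arXiv:2612.40313.

\bibitem{Whitney} H. Whitney, \emph{A logical expansion in mathematics}, Bull. Amer. Math. Soc. \textbf{38} (1932), 572--579.

\end{thebibliography}

\end{document}
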